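# A Short Convergence Proof for the Restarted Sketched Harmonic Arnoldi Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Güttel, Liu, and Nyman recently bounded the error of the restarted sketched harmonic Arnoldi approximation to $f(A)b$, where $f$ is a Stieltjes function and $A$ is positive real. We give a short proof of their theorem from first principles. In each cycle, the starting vector and a multiple of the last basis vector have the same Euclidean distance from the test space, and the formula for the distance from a point to a line bounds this quantity from both sides. The proof needs neither polynomial interpolation nor a sketched minimization problem. Under the original hypotheses, it gives the original constant and divides the convergence factor by $1+\varepsilon$, where $\varepsilon$ is the distortion of the sketch.

**Key words.** Stieltjes function, harmonic Arnoldi method, sketching, restarting

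**MSC codes.** 65F60, 65F50, 68W20

## 1. Introduction

This paper concerns the approximation of $f(A)b$ for a positive real matrix $A\in\mathbb C^{N\times N}$, a vector $b\in\mathbb C^N$, and a Stieltjes function

$$
f(z)=\int_{-\infty}^0\frac{g(t)}{t-z}\,dt,\qquad g\le 0,\qquad \int_{-\infty}^0\frac{|g(t)|}{1-t}\,dt<\infty. \tag{1.1}
$$

Examples are $z^{-1/2}$ and $\log(1+z)/z$.

For large non-Hermitian $A$, a long orthonormal Krylov basis is expensive to build and to keep. One remedy is *restarting* [1, 5], which can be implemented by quadrature [8]. Frommer, Güttel, and Schweitzer [7] proved that the restarted harmonic Arnoldi method converges in the present setting for every restart length.

A second remedy is *sketching*, in which inner products are evaluated after a random reduction of dimension [2, 10]. Güttel, Liu, and Nyman [9] combined the two techniques in the restarted sketched harmonic Arnoldi (sHmArnoldi) method. Their main result [9, Theorem 5.4] is an error bound that is geometric in the number of cycles.

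Their proof, the only one we know of, has several stages. The basis is analyzed with oblique projectors [9, Theorem 4.1]. An error formula is derived by polynomial interpolation [9, Lemma 3.1–Corollary 3.4], and a second interpolation argument relates the residuals of shifted linear systems [9, Lemma 5.2]. The unshifted residual is then identified with that of sketched GMRES, compared with that of ordinary GMRES, and estimated by a quoted GMRES bound [9, Lemma 5.3]. The last step is taken from the proof of [7, Theorem 6.5].

We derive the theorem from a single identity, obtained from the Arnoldi-like decomposition by Cramer's rule. Summed over the cycles, it gives the error. Evaluated at shift zero, it says that two vectors are equally far from a subspace, and this gives the rate. The argument has one lemma and quotes no result beyond elementary linear algebra. It also lowers the loss due to sketching from $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$ to $1/\sqrt{1-\varepsilon^2}$ per cycle.

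The individual calculations have precedents. Cramer's rule for shifted residuals is classical; see [3] for its use with matrix functions and [1] for restarting through shifted systems. Comparing all shifts with shift zero goes back to [6] and is also the strategy of [7, 9]. Our upper bound on the distance is the calculation behind the field of values bound of Starke [13] and Eiermann and Ernst [4]; see also [12]. The factor $1/\sqrt{1-\varepsilon^2}$ appears for sketched least squares problems in the work of Jia and Wan [11]. Inequality (3.7) is the content of [7, Lemma 6.4]. We carry out each calculation in full. Our contribution is the direct route through them and the sharper theorem it gives.

Section 2 defines the method, Section 3 contains the proof and a consequence for the admissible distortion, and Section 4 gives conclusions.

We write $\langle u,y\rangle=y^*u$, and $\|\cdot\|$ is the Euclidean or spectral norm, so that $\|u\|_{A^*A}=\|Au\|$. Throughout, $A$ is positive real, meaning that $\Re\langle u,Au\rangle>0$ for $u\ne0$. We put $\mathcal K_j(A,v)=\operatorname{span}\{v,Av,\dots,A^{j-1}v\}$. For a matrix $S\in\mathbb C^{s\times N}$, the relation $u\perp_S y$ means $\langle Su,Sy\rangle=0$.

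## 2. The restarted sketched harmonic Arnoldi method

This section recalls the method of [9]. As in that paper, arithmetic and quadrature are exact and there is no breakdown, that is, no division by zero in the basis generation.

### 2.1. Sketching and basis generation

The matrix $S$ is an *$\varepsilon$-embedding* of a subspace $\mathcal U$, where $0\le\varepsilon<1$, if

$$(1-\varepsilon)\|u\|^2\le\|Su\|^2\le(1+\varepsilon)\|u\|^2,\qquad u\in\mathcal U.$$

The compression of $I-S^*S$ to $\mathcal U$ is then Hermitian with eigenvalues in $[-\varepsilon,\varepsilon]$, which gives the standard estimate

$$
|\langle u,y\rangle-\langle Su,Sy\rangle|\le\varepsilon\|u\|\|y\|,\qquad u,y\in\mathcal U. \tag{2.1}
$$

A cycle of length $m$ with starting vector $v$ is the following process. It is [9, Algorithm 4.2] with the stored sketches written out. Set $\beta=\|Sv\|$ and $b_1=v/\beta$. For $j=1,\dots,m$, start from $w=Ab_j$, perform the updates

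$$
h_{i,j}=\frac{\langle Sw,SAb_i\rangle}{\langle Sb_i,SAb_i\rangle},\qquad w\leftarrow w-h_{i,j}b_i\qquad(i=1,\dots,j),
$$

and set $h_{j+1,j}=\|Sw\|$ and $b_{j+1}=w/h_{j+1,j}$.

By construction, $b_1,\dots,b_j$ span $\mathcal K_j(A,v)$, and

$$
AB_m=B_mH_m+h_{m+1,m}b_{m+1}e_m^\top, \tag{2.2}
$$

where $B_m=[b_1\ \cdots\ b_m]$ and $H_m=(h_{i,j})\in\mathbb C^{m\times m}$ is upper Hessenberg. The eigenvalues $\theta_1,\dots,\theta_m$ of $H_m$ are the *sketched harmonic Ritz values*.

Moreover, $b_{j+1}\perp_S Ab_i$ for all $i\le j$. Indeed, the $i$th update makes $w\perp_S Ab_i$. The later updates subtract multiples of $b_{i+1},\dots,b_j$, which have the same property by induction on $j$. In particular,

$$
b_{m+1}\perp_S A\mathcal K_m(A,v). \tag{2.3}
$$

### 2.2. Restarting

With each cycle we associate the functions

$$
x(t)=\beta B_m(tI-H_m)^{-1}e_1,\qquad
\psi(t)=\frac{\beta\,h_{2,1}h_{3,2}\cdots h_{m+1,m}}{(t-\theta_1)\cdots(t-\theta_m)}.
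$$

A superscript $[\ell]$ marks the quantities of cycle $\ell=0,1,\dots$. The starting vectors and scalar weights are

$$
v^{[0]}=b,\quad v^{[\ell+1]}=b_{m+1}^{[\ell]},\qquad\quad
\pi_0=1,\quad \pi_{\ell+1}=\pi_\ell\,\psi^{[\ell]}.
$$

In [9, Algorithm 4.4], cycle $\ell$ contributes $\beta^{[\ell]}B_m^{[\ell]}F_\ell(H_m^{[\ell]})e_1$ to the approximation, where $F_\ell$ is the integral (1.1) with $g\pi_\ell$ in place of $g$. Thus the *restarted sHmArnoldi approximation* after $k$ restarts is

$$
f^{[k]}=\int_{-\infty}^0 g(t)\sum_{\ell=0}^k\pi_\ell(t)\,x^{[\ell]}(t)\,dt. \tag{2.4}
$$

This is only a definition, and we do not assume that $F_\ell$ represents an error. If all $\theta_j^{[\ell]}$ have positive real part, the sum in (2.4) is $O(1/(1-t))$ on $t\le0$, so the integral converges absolutely.

## 3. Convergence analysis

We use the constants of [9], namely $\nu=\|A\|^2$ and

$$
\delta=\min_{\|u\|=1}|u^*Au|,\qquad
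\delta'=\min_{\|u\|=1}|u^*A^{-1}u|,\qquad
\rho=\min_{\|u\|=1}\Re(u^*A^{-1}u).
$$

Since $(Au)^*A^{-1}(Au)=\langle u,Au\rangle$, they are positive, and every $u\in\mathbb C^N$ satisfies

$$
|\langle u,Au\rangle|^2\ge\delta\|u\|^2\cdot\delta'\|Au\|^2,\qquad
\Re\langle u,Au\rangle\ge\rho\|Au\|^2. \tag{3.1}
$$

By the Cauchy–Schwarz inequality, $\delta\delta'\le1$ and $\rho^2\nu\le1$. We put

$$
\alpha_m=(1-\delta\delta')^{m/2},\qquad q=\frac{\alpha_m}{\sqrt{1-\varepsilon^2}}.
$$

Our main tool is the formula for the distance from a point to a line,

$$
\min_{\omega\in\mathbb C}\|u-\omega y\|^2=\|u\|^2-\frac{|\langle u,y\rangle|^2}{\|y\|^2},\qquad y\ne0. \tag{3.2}
$$

### 3.1. A single restart cycle

**Lemma 3.1 (Residual of one cycle).** *Suppose that $S$ is an $\varepsilon$-embedding of $\mathcal K_{m+1}(A,v)$ and that $\Re\theta_j>0$ for $1\le j\le m$. Then, for every $t\le0$,*

$$
v=(tI-A)x(t)+\psi(t)\,b_{m+1} \tag{3.3}
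$$

*and*

$$
\|\psi(t)\,b_{m+1}\|\le q\|v\|. \tag{3.4}
$$

*Proof.* By (2.2),

$$
(tI-A)x(t)=v-\beta h_{m+1,m}\bigl(e_m^\top(tI-H_m)^{-1}e_1\bigr)b_{m+1}.
$$

Deleting the first row and last column of $tI-H_m$ leaves a triangular matrix with diagonal $-h_{2,1},\dots,-h_{m,m-1}$. By Cramer's rule, the entry in parentheses is therefore $h_{2,1}\cdots h_{m,m-1}/\det(tI-H_m)$. This proves (3.3).

Let $d(u)$ be the Euclidean distance from $u$ to the test space $\mathcal T=A\mathcal K_m(A,v)$. At $t=0$, identity (3.3) says that $v-\psi(0)b_{m+1}\in\mathcal T$. Hence

$$
|\psi(0)|\,d(b_{m+1})=d(v). \tag{3.5}
$$

We estimate both distances by (3.2).

For $y\in\mathcal T$, relations (2.1) and (2.3) give $|\langle b_{m+1},y\rangle|\le\varepsilon\|b_{m+1}\|\|y\|$. Applying (3.2) to every line in $\mathcal T$, we get

$$d(b_{m+1})\ge\sqrt{1-\varepsilon^2}\,\|b_{m+1}\|.$$

By (3.1) and (3.2), for every $u$ there is an $\omega$ with $\|u-\omega Au\|\le\sqrt{1-\delta\delta'}\,\|u\|$. Taking $m$ such steps from $v$ gives a vector $(I-\omega_mA)\cdots(I-\omega_1A)v\in v+\mathcal T$ of norm at most $\alpha_m\|v\|$. Thus

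$$d(v)\le\alpha_m\|v\|.$$

Inserting these two bounds in (3.5) proves (3.4) at $t=0$. For $t\le0$ we have $|t-\theta_j|\ge|\theta_j|$, so $|\psi(t)|\le|\psi(0)|$. ∎

### 3.2. Convergence of the restarted method

The bound by the right-hand side of (3.6) below is [9, Theorem 5.4], with the same hypotheses and constants.

**Theorem 3.2 (Error of the restarted sHmArnoldi method).** *Let $A$ be positive real, let $f$ be given by (1.1), and let $k\ge0$ and $\varepsilon\in[0,1)$. Suppose that, in each cycle $\ell=0,\dots,k$, the matrix $S$ is an $\varepsilon$-embedding of $\mathcal K_{m+1}(A,v^{[\ell]})$ and the sketched harmonic Ritz values have positive real part. Then*

$$
\|f(A)b-f^{[k]}\|_{A^*A}\le C\|b\|\,q^{k+1}\le C\|b\|\,(C_\varepsilon\alpha_m)^{k+1}, \tag{3.6}
$$

*where $C=\sqrt\nu\,f(\rho\nu)$ and $C_\varepsilon=\sqrt{(1+\varepsilon)/(1-\varepsilon)}$.*

*Proof.* By (1.1) and (2.4), the error $f(A)b-f^{[k]}$ equals $\int_{-\infty}^0g(t)\xi(t)\,dt$, where

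$$
\xi(t)=(tI-A)^{-1}b-\sum_{\ell=0}^k\pi_\ell(t)\,x^{[\ell]}(t).
$$

Fix $t\le0$ and put $r_\ell=\pi_\ell(t)v^{[\ell]}$, so that $r_0=b$. Lemma 3.1 for cycle $\ell$, scaled by $\pi_\ell(t)$, reads

$$
r_\ell-r_{\ell+1}=(tI-A)\,\pi_\ell(t)\,x^{[\ell]}(t),\qquad \|r_{\ell+1}\|\le q\|r_\ell\|.
$$

The first relation telescopes to $(tI-A)\xi=r_{k+1}$, and the second gives $\|r_{k+1}\|\le q^{k+1}\|b\|$. We expand the square and bound its three terms using $\nu\|\xi\|^2\ge\|A\xi\|^2$, (3.1), and $\rho^2\nu\le1$, respectively:

$$
\begin{aligned}
\nu\|(tI-A)\xi\|^2
&=t^2\nu\|\xi\|^2-2t\nu\,\Re\langle\xi,A\xi\rangle+\nu\|A\xi\|^2\\
&\ge(t^2-2t\rho\nu+\rho^2\nu^2)\|A\xi\|^2=(\rho\nu-t)^2\|A\xi\|^2.
\end{aligned} \tag{3.7}
$$

Consequently, since $g\le0$,

$$
\|A(f(A)b-f^{[k]})\|
\le\int_{-\infty}^0|g(t)|\,\|A\xi(t)\|\,dt
\le q^{k+1}\|b\|\sqrt\nu\int_{-\infty}^0\frac{g(t)}{t-\rho\nu}\,dt
=C\|b\|\,q^{k+1}.
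$$

The second inequality in (3.6) holds because $q=C_\varepsilon\alpha_m/(1+\varepsilon)$. ∎

The factor $q$ exceeds the unsketched factor $\alpha_m$ only by $O(\varepsilon^2)$. It is less than one exactly when $\alpha_m^2+\varepsilon^2<1$.

### 3.3. Location of the sketched harmonic Ritz values

This subsection is not needed for Theorem 3.2. In [9, Section 5.3], the hypothesis on the Ritz values and a convergence factor below one are secured together by requiring

$$
\varepsilon<\min\left\{\frac{1-\alpha_m^2}{1+\alpha_m^2},\ \frac{\rho}{\|A^{-1}\|}\right\}. \tag{3.8}
$$

Combining the eigenvector argument given there with the factor $q$ leads to a weaker condition that does not involve $m$. Let $\mu=\min_{\|u\|=1}\Re(u^*Au)$.

**Corollary 3.3 (Convergence for every restart length).** *Suppose that $S$ is an $\varepsilon$-embedding of $\mathcal K_{m+1}(A,v^{[\ell]})$ in every cycle, with $\varepsilon<\sqrt{\mu\rho}$. Then (3.6) holds for all $k$, and $q<1$.*

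*Proof.* Since $\mu\le\delta$ and $\rho\le\delta'$, we have $\alpha_m^2\le1-\mu\rho<1-\varepsilon^2$, so $q<1$.

In any cycle, $(SAB_m)^*SB_m$ is triangular with nonzero diagonal by Section 2.1, so $B_m$ has full rank. Let $H_my=\theta y$ with $y\ne0$, and put $u=B_my\neq0$. By (2.2), $Au-\theta u$ is a multiple of $b_{m+1}$, so (2.3) gives

$$\|SAu\|^2=\theta\,\langle Su,SAu\rangle.$$

The number $\Re\langle u,Au\rangle$ is at least $\mu\|u\|^2$ and at least $\rho\|Au\|^2$, hence at least their geometric mean. By (2.1),

$$\Re\langle Su,SAu\rangle\ge(\sqrt{\mu\rho}-\varepsilon)\|u\|\|Au\|>0.$$

Therefore $\Re\theta>0$, and Theorem 3.2 applies. ∎

By (3.1), $\mu\ge\rho/\|A^{-1}\|^2$, so $\sqrt{\mu\rho}\ge\rho/\|A^{-1}\|$. The first restriction in (3.8) can thus be dropped and the second relaxed. For Hermitian positive definite $A$ with condition number $\kappa$, the corollary allows $\varepsilon<\kappa^{-1/2}$, whereas (3.8) forces $\varepsilon<\kappa^{-1}$.

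## 4. Conclusions

The convergence theorem for the restarted sHmArnoldi method follows from the identity (3.3), two uses of the distance formula (3.2), and the expansion of one square. The sketch enters the proof only through the fact that the last basis vector is nearly orthogonal to the test space in the Euclidean inner product. Using this fact directly shortens the argument and gives the smaller convergence factor $\alpha_m/\sqrt{1-\varepsilon^2}$. As in [9], the embedding property in every cycle is a hypothesis, and we have not studied the probability that one random sketch satisfies it throughout.

## References

[1] M. Afanasjew, M. Eiermann, O. G. Ernst, and S. Güttel, *Implementation of a restarted Krylov subspace method for the evaluation of matrix functions*, Linear Algebra Appl., 429 (2008), pp. 2293–2314.

[2] O. Balabanov and L. Grigori, *Randomized Gram–Schmidt process with application to GMRES*, SIAM J. Sci. Comput., 44 (2022), pp. A1450–A1474.

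[3] T. Chen, A. Greenbaum, C. Musco, and C. Musco, *Error bounds for Lanczos-based matrix function approximation*, SIAM J. Matrix Anal. Appl., 43 (2022), pp. 787–811.

[4] M. Eiermann and O. G. Ernst, *Geometric aspects of the theory of Krylov subspace methods*, Acta Numer., 10 (2001), pp. 251–312.

[5] M. Eiermann and O. G. Ernst, *A restarted Krylov subspace method for the evaluation of matrix functions*, SIAM J. Numer. Anal., 44 (2006), pp. 2481–2504.

[6] A. Frommer and U. Glässner, *Restarted GMRES for shifted linear systems*, SIAM J. Sci. Comput., 19 (1998), pp. 15–26.

[7] A. Frommer, S. Güttel, and M. Schweitzer, *Convergence of restarted Krylov subspace methods for Stieltjes functions of matrices*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 1602–1624.

[8] A. Frommer, S. Güttel, and M. Schweitzer, *Efficient and stable Arnoldi restarts for matrix functions based on quadrature*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 661–683.

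[9] S. Güttel, J. Liu, and L. Nyman, *Sketch-and-restart: Randomized sketching in quadrature-based restarting for matrix functions*, arXiv:2607.10354, 2026.

[10] S. Güttel and M. Schweitzer, *Randomized sketching for Krylov approximations of large-scale matrix functions*, SIAM J. Matrix Anal. Appl., 44 (2023), pp. 1073–1095.

[11] Z. Jia and X. Wan, *A numerical analysis of sketched linear squares problems and stopping criteria for iterative solvers*, arXiv:2602.10424, 2026.

[12] J. Liesen and P. Tichý, *The field of values bound on ideal GMRES*, arXiv:1211.5969, 2012.

[13] G. Starke, *Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems*, Numer. Math., 78 (1997), pp. 103–117.
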